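# What $\mathcal N$-WL Sees Robustly: Stable Expressivity on Dense Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neighbourhood WL hierarchy $\mathcal N(t,d)$-WL colours nodes by the subgraphs of order $t$ in their $d$-hop neighbourhoods. We determine which *stable* graph parameters it can approximate when positional types are distances. A parameter is stable if it is uniformly continuous in the edit distance of dense graph limit theory, which identifies a graph with its blow-ups. For every $t$ and every $d\ge\lfloor(t+1)/2\rfloor$, these parameters are exactly the uniform limits of linear combinations of homomorphism densities of graphs whose blocks have at most $t+1$ vertices. Among stable parameters, the whole hierarchy therefore approximates exactly the testable ones, whereas 3-WL computes some that no level approximates. The main step makes graphs with nearly equal densities *exactly* indistinguishable, at the cost of a small edit and a polylogarithmic blow-up. It applies to all patterns, including long cycles. It also shows that, for fixed $t$, a single equivalence class of graphs on $n(\log n)^{O(1)}$ vertices contains an induced copy of every $n$-vertex graph.

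## 1 Introduction

A measure of expressivity for Graph Neural Networks (GNNs) should tell us which functions a network can learn. Wang et al. (2023) argued that the $k$-WL hierarchy does this poorly. They proposed the $\mathcal N$-WL hierarchy, which keeps its colours on nodes and refines them using small subgraphs nearby. They studied its strictness and left its connection to graph properties for future work.

Strictness alone says little about learning. Two graphs may be separated by a single copy of one subgraph, and an injective hash amplifies this difference at every iteration. Many targets, however, barely change when a small fraction of the data is corrupted. This leads us to ask: *which perturbation-resistant properties does each level of $\mathcal N$-WL express?*

We answer this question for dense graphs. Only the target is required to be stable. The network may be discontinuous and may use any depth and precision. An upper bound must therefore come from graphs on which every count agrees exactly, at every node and in every iteration.

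Such graphs are hard to construct. Flipping one edge in a dense graph can change the number of 10-cycles through every node by a polynomial amount, and repairing one count disturbs the others. We build gadgets whose effect on smaller patterns is *quadratic* in their effect on the intended pattern. We then correct the counts scale by scale. The side effects eventually fall below one, and so vanish.

**Contributions.** Throughout, graphs carry no features and positional types are distances.

- We show that graphs with nearly equal densities of small-block patterns become indistinguishable after a polylogarithmic blow-up and a small edit (Theorem 3.1).
- We characterise the stable parameters approximable at level $(t,d)$ for $d\ge\lfloor(t+1)/2\rfloor$, and those approximable by the whole hierarchy. The threshold on $d$ is sharp (Theorem 3.2, Theorem 3.3, and Proposition 3.4).
- For each fixed $t$, we construct equivalence classes with $2^{n^{2-o(1)}}$ graphs of order $n$, for infinitely many $n$ (Theorem 3.5).
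- We separate 3-WL from the entire hierarchy on a stable target, and show that uniformly stable networks at a fixed $t$ generalise independently of graph size (Theorem 3.6 and Theorem 4.1).

## 2 Related Work

Homomorphism counts characterise $k$-WL (Dvořák, 2010; Dell et al., 2018), GNNs with local pattern counts (Barceló et al., 2021), and many other architectures (Zhang et al., 2024). These results concern exact equality of counts. They do not say whether nearly equal counts force a stable invariant to take nearly equal values.

Grebík & Rocha (2022) extended 1-WL to graphons. Böker et al. (2023) related tree densities to Lipschitz message-passing networks, and Herbst & Jegelka (2025) studied higher-order networks on graphons. The closest work is by Hladký & Hng (2023). They proved that graphons with equal tree densities are cut-distance limits of 1-WL-equivalent graphs. There the counts to be equalised are linear in the edges. Theorem 3.1 implies the corresponding statement for every $t$, where the counts are polynomials of arbitrary degree.

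Every graph is an induced subgraph of a regular graph of at most twice its order (Erdős & Kelly, 1963). Embedding it in a Cayley graph equalises all rooted counts, at a polynomial cost in order (Babai & Sós, 1985). Theorem 3.5 equalises all rooted counts of bounded order at a polylogarithmic cost.

Our gadgets adapt the construction of Cai et al. (1992), and their analysis is related to the oddomorphisms of Roberson (2022). Installing them before the errors are known follows the absorbing method (Rödl et al., 2006). We route corrections as in Beneš (1964).

## 3 Stable Expressivity of Neighbourhood WL

In one iteration of $\mathcal N(t,d)$-WL, a node $v$ hashes its colour together with the multiset of isomorphism types of the induced subgraphs of order at most $t$ within distance $d$ of $v$. Each node of such a subgraph is annotated with its colour and its distance from $v$. This version refines the one implemented by Wang et al. (2023), so our upper bounds apply to theirs. Two graphs are *equivalent* if they have the same multiset of colours in every iteration. A parameter is *invariant* if it agrees on equivalent graphs.

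We use graphons as in Lovász (2012). Write $W_G$ for the graphon of $G$, and $\mathrm{den}(F,\cdot)$ for the homomorphism density of $F$. The *edit distance* is
$$\delta_1(G,H)=\inf_\varphi\|W_G-W_H^\varphi\|_1,$$
where $\varphi$ ranges over measure-preserving bijections. It is the infimum of the fraction of pairs on which blow-ups of $G$ and $H$ differ. The *cut distance* $\delta_\square$ uses the cut norm instead.

A bounded parameter is *stable* if it is uniformly continuous in $\delta_1$. An algorithm *approximates* a parameter if that parameter is a uniform limit, over all graphs, of invariants of the algorithm. Proofs are deferred to Appendix A.

### 3.1 A Characterisation of Expressivity

A *block* is $K_2$ or a 2-connected graph. Let $\mathcal B_t$ be the class of graphs that contain no block with more than $t+1$ vertices. Thus $\mathcal B_1$ is the class of forests.

**From approximate to exact equivalence.** The characterisation rests on the following theorem.

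**Theorem 3.1.** *For all $t\ge1$ and $\varepsilon>0$ there is an integer $K$ with the following property. Let $n\ge3$, and let $G,H$ be graphs with at most $n$ vertices such that*
$$|\mathrm{den}(F,G)-\mathrm{den}(F,H)|\le 1/K$$
*for all $F\in\mathcal B_t$ with at most $K$ vertices. Then there are graphs $G^*,H^*$ with at most $n(\log n)^K$ vertices such that:*

1. *$\delta_1(G,G^*)\le\varepsilon$ and $\delta_1(H,H^*)\le\varepsilon$;*
2. *for every $d$, the graphs $G^*$ and $H^*$ are $\mathcal N(t,d)$-WL-equivalent and have at most $K$ colours in each iteration.*

The case $G=H$ is an exact regularity lemma: every graph is close to one on which refinement produces only boundedly many colours.

**Single levels.** We can now describe the stable parameters at a given level.

**Theorem 3.2.** *Let $f$ be stable and $d\ge\lfloor(t+1)/2\rfloor$. Then $\mathcal N(t,d)$-WL approximates $f$ if and only if $f$ is a uniform limit of linear combinations of the densities $\mathrm{den}(F,\cdot)$ with $F\in\mathcal B_t$. The "only if" direction holds for every $d$.*

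**The whole hierarchy.** Call a stable parameter *testable* if it is uniformly continuous in $\delta_\square$. For stable parameters, this is equivalent to being estimable from a random induced subgraph of bounded order (Borgs et al., 2008).

**Theorem 3.3.** *A stable parameter is a uniform limit of $\mathcal N$-WL invariants, with $t$ and $d$ allowed to vary, if and only if it is testable. In that case one iteration suffices.*

By Theorem 3.2, increasing $d$ beyond $\lfloor(t+1)/2\rfloor$ adds no stable parameter. This threshold cannot be lowered.

**Proposition 3.4.** *If $1\le d<\lfloor(t+1)/2\rfloor$, then $\mathcal N(t,d)$-WL does not approximate the stable parameter $\mathrm{den}(C_{t+1},\cdot)$.*

### 3.2 Large Equivalence Classes

The same construction shows how much one equivalence class can hide.

**Theorem 3.5.** *For every $t$ there is $C$ such that, for every $n\ge3$, there is a family of graphs of a common order $n'\le n(\log n)^C$ with the following properties.*

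1. *Every $n$-vertex graph is an induced subgraph of a member.*
2. *For every $d$ and in each iteration, $\mathcal N(t,d)$-WL gives all nodes of all members the same colour.*

*In particular, the family contains $2^{(n')^{2-o(1)}}$ pairwise non-isomorphic graphs.*

### 3.3 Connections to the $k$-WL Hierarchy

We index $k$-WL as Wang et al. (2023) do, so that 3-WL corresponds to treewidth two. The analogue of Theorem 3.3 already fails for 3-WL.

**Theorem 3.6.** *There is a 3-WL invariant $f$ with values in $[0,1]$ such that $|f(G)-f(H)|\le\delta_1(G,H)^{1/2}$ for all $G,H$, and*
$$\sup_G|f(G)-g(G)|\ge1/12$$
*for all $t,d$ and every $\mathcal N(t,d)$-WL invariant $g$.*

## 4 Graph Neighbourhood Neural Networks

The network G3N-$(t,d)$ of Wang et al. (2023) computes $\mathcal N(t,d)$-WL invariants. Our upper bounds therefore apply to it at every depth and width.

**Generalisation analysis.** For these networks, stability alone controls capacity.

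**Theorem 4.1.** *Fix $t$ and a non-decreasing function $\omega$ with $\omega(x)\to0$ as $x\to0$. Consider all $[0,1]$-valued parameters $f$ that are computed by some G3N-$(t,d)$ and satisfy $|f(G)-f(H)|\le\omega(\delta_1(G,H))$. For every $\varepsilon>0$, this family has a finite $\varepsilon$-net in the supremum norm over all graphs.*

By Hoeffding's inequality and a union bound, the empirical risk of any bounded Lipschitz loss converges uniformly over this family. The rate does not depend on graph size, depth, width, or $d$.

## 5 Conclusions

On stable targets and for sufficiently large $d$, level $t$ of $\mathcal N$-WL measures exactly the densities of patterns assembled from blocks of order at most $t+1$. The limit of the hierarchy is dense parameter testing. This gives $\mathcal N$-WL a concrete interpretation as a yardstick, and shows what is lost by colouring only nodes.

## A Proofs of Theorems

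A *labelled* graph has a label from $[K]$ on each vertex, and a *class* is the set of vertices with one label. Labels are used only in the analysis. A *pattern* is a labelled graph with at most $t+1$ vertices. Maps and automorphisms of labelled graphs preserve labels. We write $|F|$ and $e(F)$ for the numbers of vertices and edges of $F$. The letter $C$ denotes constants that depend only on $t$ and $K$.

### A.1 Proofs for Block Counts

A labelled graph is *uniform up to order $j$* if its classes have equal size and the following holds. For each labelled block $B$ with $|B|\le j$, the number of homomorphisms sending $u$ to $v$ is the same for all $u\in V(B)$ and all $v$ with the label of $u$. We call this number a *block count*.

**Lemma 1.** Let $G$ be uniform up to order $j$, let $F$ be a pattern with $|F|\le j$, and let $v$ have the label of $r\in V(F)$. The numbers of homomorphisms, injective homomorphisms, and induced embeddings of $F$ sending $r$ to $v$ depend only on $(F,r)$, the class size, and the block counts.

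If two graphs of diameter at most two are uniform up to order $t+1$, with equal class sizes and block counts, then for every $d$ and in each iteration the $\mathcal N(t,d)$-WL colour is the same function of the label in both.

*Proof.* Remove end blocks of $F$ one at a time, keeping $r$ and one vertex of each other component. Each removed block contributes a block count as a factor. Each remaining vertex other than $r$ contributes the class size. Möbius inversion over quotients and over edge supersets gives the other two numbers.

In diameter two, adjacency determines distance. So if colours are a function of labels, the multiset hashed at $v$ is determined by the rooted induced counts of patterns. The second claim follows by induction on iterations. □

**Lemma 2.** If $d\ge\lfloor(t+1)/2\rfloor$ and $F\in\mathcal B_t$, then $\mathrm{den}(F,\cdot)$ is $\mathcal N(t,d)$-WL-invariant.

*Proof.* We may assume that $F$ is connected, with root $r$. We show by induction on $e(F)$ that the number of homomorphisms with $r\mapsto v$ is determined by the colour of $v$ in some iteration.

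If $r$ is a cut vertex, this number is a product of smaller ones. Otherwise let $B$ be the maximal block containing $r$. Sum over the homomorphisms $\varphi$ of $B$, weighting each by the counts of the branches hanging from $B-r$. These weights are determined by colours. Since $B$ has diameter at most $\lfloor(t+1)/2\rfloor$, the set $\varphi(B-r)$ consists of at most $t$ nodes within distance $d$ of $v$. The annotated isomorphism type of this set determines its contribution. □

### A.2 Proofs for Exact Correction

Fix $t$, $K$, $\varepsilon>0$, and a prime $q>t+1$. In this subsection, blocks are labelled and have at most $t+1$ vertices. List them up to isomorphism as $B_1,\dots,B_L$, sorted by number of vertices and then by number of edges.

Put $c=3L+3$ and $\rho_k=3^{-k}$, and let $M_k$ be the least power of 3 that is at least $k^{c+2}$. We choose $k_0$ large in terms of $t,K,\varepsilon$, and then let $m$ be sufficiently large. In particular, for each constant $C$ below,
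$$Ck^c\rho_kM_k^{2t}\le\tfrac12\qquad\text{for all }k\ge k_0.\tag{1}$$

Let $A=\mathbb F_3^m$, $N=3^m$, and $X=[K]\times A$. The first coordinate of an element of $X$ is its label. The *difference* of two elements is the difference of their second coordinates. Fix a complete flag of subspaces of $A$, and let $A^{(k)}$ be its member of index $M_k$.

**Equation graphs.** Let $\Gamma$ be a finite vector space over $\mathbb F_q$. Give each pair $y,y'\in X$ a linear functional $\ell_{yy'}=-\ell_{y'y}$ on $\Gamma$ and a constant $b_{yy'}=b_{y'y}\in\mathbb F_q$, with $b_{yy}=1$. The resulting *equation graph* has vertex set $X\times\Gamma$ and adjacency
$$(y,\alpha)\sim(y',\alpha')\iff\ell_{yy'}(\alpha-\alpha')=b_{yy'}.$$

Let $\varphi:V(F)\to X$ be a map. The homomorphisms lying over $\varphi$ are the solutions of a linear system with one equation per edge of $F$. Its space of *dependencies* is
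$$D(\varphi)=\Big\{\xi\in\mathbb F_q^{E(F)}:\ \sum_{w'\sim w}\xi_{ww'}\,\ell_{\varphi(w)\varphi(w')}=0\ \text{ for all }w\in V(F)\Big\}.$$
Set $\mathrm{wt}(\varphi)=|D(\varphi)|$ if $\sum_e\xi_eb_{\varphi(e)}=0$ for all $\xi\in D(\varphi)$, and $\mathrm{wt}(\varphi)=0$ otherwise. Define the integers
$$h_{F,u}(y)=\sum_{\varphi:\ \varphi(u)=y}\mathrm{wt}(\varphi).$$
By linear algebra and invariance under translation by $\Gamma$, the number of homomorphisms of $F$ sending $u$ to $(y,\alpha)$ is
$$|\Gamma|^{|F|-1}q^{-e(F)}h_{F,u}(y).\tag{2}$$

We now fix all the functionals. Afterwards only the constants $b$ will vary.

**Arrays.** There is one *stage* for each $k$ with $k_0\le k\le tm$. Fix $k$ and write $\rho=\rho_k$ and $M=M_k$. A block $B=B_\nu$ with $j$ vertices is *active* if
$$a:=\rho N^{j-1}\ge1.$$

For each active $B$ and each root $r\in V(B)$, order the vertices as $r=u_1,u_2,\dots,u_j$ so that each $u_i$ with $i\ge2$ has an earlier neighbour. By (1), $a$ is a power of 3 between $1$ and $(N/M)^{j-1}$. We can therefore choose $1\le p<j$ and members of the flag
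$$0=A_1=\dots=A_p\subseteq A_{p+1}\subseteq A^{(k)},\qquad A_{p+2}=\dots=A_j=A^{(k)},$$
with $\prod_i|A_i|=a$. Then
$$\rho\ \le\ |A_{p+1}|/N^p=\rho M^{j-p-1}\ \le\ \rho M^t.\tag{3}$$

The codimension of $A_2$ is at most $k$. For $p=1$ this is immediate from (3). For $p\ge2$, (3) gives $\rho\le1/N$, so $m\le k$. Choose vectors $g_1,g_2,\dots$ outside $A^{(k)}$ that form a basis of $A$ modulo $A_2$.

For each $g\in\{\pm g_1,\pm g_2,\dots\}$ we create $k^{3\nu+1}$ *loaded arrays* and equally many *unloaded arrays*. There are at most $Ck^{3\nu+2}$ arrays for $B_\nu$, and at most $k^c$ arrays in the stage.

An array has *positions* $0,1,\dots,j$, where position $i$ plays the *role* $u_i$ and $u_0:=u_1$. It has shifts $s_0,\dots,s_j\in A$ with $s_0=s_1+g$. Write $v_i(x)$ for the element of $X$ with the label of $u_i$ and second coordinate $x+s_i$. A *placement* is a tuple
$$\big(v_\iota(x),v_2(x_2),\dots,v_j(x_j)\big),\qquad \iota\in\{0,1\},\quad x\in A,\quad x_i\in x+A_i.$$
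Its *layer* is the coset $x+A^{(k)}$. The pairs in a placement that correspond to edges of $B$ are *array edges*. For fixed $\iota$, each vertex of the appropriate label has a given role in exactly $a$ placements.

**Reserved differences.** Write $A/A^{(k_0)}=P\oplus P'$, with dimensions differing by at most one. Let $T\subseteq A$ be the preimage of $(P\cup P')\setminus\{0\}$. Then $T=-T$, and $T$ has density at most $4M_{k_0}^{-1/2}$. Also $T+T=A$, since $x=(-x)+(-x)$ in characteristic 3.

The *slots* of an array are the cosets $s_i-s_{i'}+A^{(k)}$ for ordered pairs $i\ne i'$ with $\{i,i'\}\ne\{0,1\}$. All slots together have density at most
$$(t+2)^2\sum_{k\ge k_0}k^c/M_k\le C/k_0.$$

We choose the shifts so that all slots are pairwise disjoint and avoid $T\cup A^{(k_0)}$. Treat the arrays in order of stage, and pick $s_1,\dots,s_j$ uniformly at random. Each new slot is a uniform coset, so it meets the previously excluded set with probability equal to the density of that set. Two new slots either differ by $\pm g\notin A^{(k)}$ or coincide with probability $1/M$. For large $k_0$, a union bound gives a valid choice.

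A difference is *reserved* if it lies in $T$ or in a slot. For large $k_0$, at most an $\varepsilon$ fraction of differences is reserved. An array edge determines its array, its layer, and the positions of its ends. Within one layer, each vertex of $X$ has at most one position.

**Functionals.** For a block $B$, let $W_B$ be the vector space over $\mathbb F_q$ generated by symbols $\omega_{uu'}=-\omega_{u'u}$ for $uu'\in E(B)$, subject to $\sum_{u'\sim u}\omega_{uu'}=0$ for all $u$. Every relation has coefficients of the form $\psi(u)-\psi(u')$. Since $B-u$ is connected, it follows that
$$\sum_{u'\sim u}\xi_{u'}\omega_{uu'}=0\iff\text{all the }\xi_{u'}\text{ are equal}.\tag{4}$$

There are at most $m^C$ layers over all arrays. Let $Q\le m^C$ be a power of $q$ exceeding both this number and $q^{t^2}$. Identify the dual of $\Gamma$ with $\mathbb F_Q^{\,t}$, so that $|\Gamma|\le m^C$. Give each layer its own element $\lambda\in\mathbb F_Q$. Embed its space $W_B$ in $\mathbb F_Q$, and then in $\mathbb F_Q^{\,t}$ by
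$$\omega\mapsto(\omega,\lambda\omega,\dots,\lambda^{t-1}\omega).$$
By the Vandermonde determinant, the images belonging to any $t$ layers are linearly independent subspaces.

On an array edge from role $u$ to role $u'$, let $\ell$ be the image of $\omega_{uu'}$ for its layer. On all other pairs let $\ell=0$.

A pattern vertex has at most $t$ neighbours. Hence, by (4), $\xi\in D(\varphi)$ if and only if the following holds:

> $(*)$ For each $w\in V(F)$ and each layer in which $\varphi(w)$ has a role $u$, the sum of $\xi_e$ over the edges at $w$ mapped to edges of type $uu'$ in that layer is the same for every neighbour $u'$ of $u$.

We call this common value the *charge* of $w$ in the layer. By $(*)$, translating $\varphi$ by an element of $A$ does not change $D(\varphi)$.

**Lifts.** Each array has *states* $\sigma_0(x),\sigma_1(x)\in\mathbb F_q$ for $x\in A$. Given states and a graph $G_0$ on $X$, the *lift* of $G_0$ is the equation graph with the following constants.

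| Pair | Constant $b$ |
|---|---|
| array edge between $v_\iota(x)$, $\iota\in\{0,1\}$, and position 2 | $\sigma_\iota(x)$ |
| any other array edge | $0$ |
| any other pair with difference in a slot | $1$ |
| difference in $T$ | $0$ |
| unreserved difference | $0$ on edges of $G_0$, otherwise $1$ |

Every lift has diameter at most two, because $T+T=A$. It agrees with the $|\Gamma|$-fold blow-up of $G_0$ on all pairs with unreserved difference.

In the *initial lift*, $(\sigma_1,\sigma_0)$ is constantly $(0,1)$ in loaded arrays and $(1,2)$ in unloaded arrays. The rest of this subsection proves the following lemma.

**Lemma 3 (exact correction).** Let $\gamma=3^{-k_0}$. For any real numbers $\theta(B)$ there are integers $h^*(B)$ with the following property. Suppose that the initial lift of a graph $G_0$ satisfies
$$|h_{B,u}(y)-\theta(B)N^{|B|-1}|\le\gamma N^{|B|-1}\tag{5}$$
for all blocks $B$, all $u\in V(B)$, and all $y$ with the label of $u$. Then the states can be changed so that $h_{B,u}(y)=h^*(B)$ for all such $B,u,y$.

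By (2) and Lemma 1, all lifts corrected for the same $\theta$ are $\mathcal N(t,d)$-WL-equivalent for every $d$, and have at most $K$ colours.

**Moves.** A placement with root $v_\iota(x)$ is *on* if $\sigma_\iota(x)=0$. We use three moves, and change each state at most once.

- An *insertion* at $x$, in an unloaded array, subtracts 1 from $\sigma_1(x)$ and $\sigma_0(x)$. It turns $a$ placements on.
- A *removal* at $x$, in a loaded array, adds 1 to both states. It turns $a$ placements off.
- A *transfer* from $v_1(x)$ to $v_0(x')$, in a loaded array and with $x'\in x+A_2$, subtracts 1 from $\sigma_1(x)$ and $\sigma_0(x')$.

Let $\mathrm{load}_u(y)$ count the placements that are on and in which $y$ has a role in the $\mathrm{Aut}(B)$-orbit of $u$. The placements rooted at $v_1(x)$ and at $v_0(x')$ have the same non-root parts. So a transfer moves $a$ units of $\mathrm{load}_{u_1}$ by a displacement in $g+A_2$, and changes no other load.

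Write $\mathrm{Aut}(B,u)$ for the stabiliser of $u$.

**Lemma 4.** Perform any set of moves in one array for $B$ at stage $k$, with arbitrary states in the other arrays. Let $F$ be a block, let $\Delta$ be the change in $h_{F,u}(y)$, and put $E=C\rho^2M^{2t}N^{|F|-1}$.

- (a) In all cases, $|\Delta|\le C\rho N^{|F|-1}$.
- (b) If $F$ precedes $B$ in the list, then $|\Delta|\le E$.
- (c) If $F=B$, then $\Delta$ is within $E$ of $q\,|\mathrm{Aut}(B,u)|$ times the change in $\mathrm{load}_u(y)$.

*Proof.* Suppose that $\mathrm{wt}(\varphi)$ changes. Then there are a dependency $\xi\in D(\varphi)$ and a layer of the array such that the sum of $\xi_eb_{\varphi(e)}$ over that layer changes. Let $\mathrm{ch}(y')$ be the total charge, in this layer, of the vertices mapped to $y'$. By $(*)$,
$$\sum_{\iota,\,x}\mathrm{ch}(v_\iota(x))\cdot\big(\text{change in }\sigma_\iota(x)\big)\ne0,\tag{6}$$
where $x$ ranges over the layer.

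For a subset $Z$ of the layer and $i\ge2$, put $\mathrm{ch}_i(Z)=\sum_{x\in Z}\mathrm{ch}(v_i(x))$. Define $\mathrm{ch}_1(Z)$ in the same way, but summing over both root positions.

Let $u_iu_{i'}$ be an edge with $i<i'$, and let $Z$ be a coset of $A_{i'}$. Then $\mathrm{ch}_i(Z)=\mathrm{ch}_{i'}(Z)$, because both equal the sum of $\xi_e$ over the edges of this type lying over $Z$. The subspaces are nested and each non-root vertex has an earlier neighbour, so induction gives
$$\mathrm{ch}_i(Z)=\mathrm{ch}_1(Z)\quad\text{for every coset }Z\text{ of }A_i\text{ in the layer}.\tag{7}$$

*Case 1: $\mathrm{ch}_1$ of the whole layer is non-zero.* Choosing nested cosets from the largest downwards, we find $x$ with $\mathrm{ch}_1(x+A_i)\ne0$ for all $i$. By (7), the image of $\varphi$ contains a placement. There are $2Na=2\rho N^j$ placements, so at most $C\rho N^{|F|}$ maps have this property.

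Suppose also that $F$ is not later than $B$ in the list. Then $|F|=j$, and $\varphi$ is a bijection onto the placement. Every vertex has non-zero charge, so by $(*)$ every edge of the placement is the image of an edge of $F$. Since $e(F)\le e(B)$, we have $F=B$, and $\varphi$ is an isomorphism onto the placement. For such an isomorphism, $D(\varphi)$ consists of the constant vectors. Its weight is therefore $q$ if the placement is on, and $0$ otherwise. These isomorphisms give exactly the main term in (c).

*Case 2: $\mathrm{ch}_1$ of the whole layer is zero.* Call the first $p+1$ entries of a placement a *head*. We claim that the image of $\varphi$ contains two heads from this layer that are disjoint except possibly in their last entries.

If $p=1$, then (6) gives a root with non-zero charge. The total is zero, so there is a second one. By $(*)$, each is joined in the image to a vertex in position 2.

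If $p\ge2$, then $A_2=0$, so every move changes $\sigma_0(x)$ and $\sigma_1(x)$ equally. Thus (6) gives $x$ with $\mathrm{ch}_1(\{x\})\ne0$, and the zero total gives a second such point $x'$. By (7), the image contains a charged root at $x$ and the charged vertices $v_2(x),\dots,v_p(x)$. One of their roles is adjacent to $u_{p+1}$, so $(*)$ supplies the last entry of a head. The same holds at $x'$, which proves the claim.

There are at most $4N^2|A_{p+1}|^2$ such pairs of heads on $2p+2$ vertices. There are at most $4N|A_{p+1}|^2$ on $2p+1$ vertices. Hence the number of maps whose image contains such a pair is at most
$$C\big(|A_{p+1}|/N^p\big)^2N^{|F|}\le C\rho^2M^{2t}N^{|F|},$$
by (3).

Both sets of maps counted above are invariant under translation by $A$. So exactly a $1/N$ fraction of each sends $u$ to $y$. Weights are at most $C$, and $\rho M^{2t}\le1$ by (1). This proves (a), (b), and (c). □

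**Targets.** Next we remove the divisibility obstructions.

**Lemma 5.** There are integers $h^*(B)$ within $q\,(t+1)!$ of $\theta(B)N^{|B|-1}$ with the following property. If a lift satisfies $h=h^*$ on all blocks with fewer vertices than $B$, then
$$q\,|\mathrm{Aut}(B,u)|\ \text{ divides }\ h^*(B)-h_{B,u}(y),$$
$$q\,|\mathrm{Aut}(B)|\ \text{ divides }\ \sum_y\big(h^*(B)-h_{B,u}(y)\big).$$

*Proof.* We define $h^*$ along the list. Modulo $q$, the number $h_{B,u}(y)$ equals the number of maps with $\varphi(u)=y$ and $D(\varphi)=0$. This number $\nu_0$ does not depend on the constants $b$. By translation invariance it is $1/N$ times the total number of maps with $D(\varphi)=0$, so it does not depend on $u$ or $y$ either.

In a lift as in the statement, consider the non-injective homomorphisms of $B$ sending $u$ to a given vertex. Their number $\nu_1$ is a sum of injective counts of smaller quotients. By Lemma 1, it depends only on $(B,u)$ and the earlier targets. Summing over the class shows that it does not depend on $u$. If no such lift exists, set $\nu_1=0$.

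Since $q>t+1$, the prime $q$ does not divide $|\mathrm{Aut}(B)|$. By the Chinese remainder theorem, we can choose $h^*(B)$ in the required range with
$$h^*(B)\equiv\nu_0\pmod q,\qquad|\Gamma|^{|B|-1}h^*(B)\equiv q^{e(B)}\nu_1\pmod{|\mathrm{Aut}(B)|}.$$

The group $\mathrm{Aut}(B,u)$ acts freely on rooted injective homomorphisms, and $\mathrm{Aut}(B)$ acts freely on all injective homomorphisms. Both claims now follow from (2), since $|\Gamma|$ is a power of $q$. □

**Proof of Lemma 3.** Put $C_0=2q\,t!+1$. We show that after stage $k$,
$$|h_{B,u}(y)-h^*(B)|\le C_0\rho_kN^{|B|-1},\quad\text{with error }0\text{ if }\rho_kN^{|B|-1}\le1.\tag{8}$$
For large $m$, (5) gives this for $k=k_0-1$. In stage $k$ we treat the active blocks in list order.

The stage has at most $k^c$ arrays. By (1), the terms $E$ in Lemma 4 for a block $F$ therefore sum to at most $\frac12\rho N^{|F|-1}$. An inactive block starts the stage with error zero and precedes every active block. Its error stays below one, and so remains zero throughout the stage.

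Consider the turn of $B=B_\nu$. At most $Ck^{3\nu-1}$ arrays have been used in this stage. By (8) and Lemma 4(a), the errors of $B$ are at most $Ra$, where $R=k^{3\nu}$. For one vertex $u$ in each orbit $O_u$, put
$$z_u(y)=\frac{h^*(B)-h_{B,u}(y)}{q\,|\mathrm{Aut}(B,u)|}.$$
This is the desired change in load. The sum $\sum_yh_{B,u}(y)$ does not depend on $u$. Hence $\sum_yz_u(y)=|O_u|\mu$ for a single number $\mu$, with $|\mu|\le RaN$.

*Adjusting the total.* Let $\mu'$ be an integer nearest to $\mu/a$. Perform $\mu'$ insertions, or $-\mu'$ removals if $\mu'<0$, using at most $R$ arrays. Each array changes each load by at most $ja$. Let $z'_u$ be $z_u$ minus the resulting change in load. Then $|z'_u|\le(j+1)Ra$, and
$$\sum_yz'_u(y)=|O_u|(\mu-a\mu').$$
The mean of $z'_u$ thus has absolute value at most $a$. Subtracting the mean, dividing by $a$, and rounding suitably gives an integer vector $n_u$ with sum zero and $|z'_u-an_u|\le2a$. Its entries are at most $R'=(j+1)R+2$ in absolute value.

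If $a=1$, all blocks with fewer vertices are inactive and have error zero. Lemma 5 then shows that $z_u$ and $\mu$ are integral. In this case $\mu'=\mu$, and we take $n_u=z'_u$.

*Routing the remainder.* Pair the negative units of $n_u$ with its positive units. By König's edge-colouring theorem, these pairs split into at most $R'$ matchings. Extend each matching to a permutation of $A$.

König's theorem also shows that any permutation of a product set is a composition of three permutations, changing only the first, only the second, and only the first coordinate. Apply this repeatedly to $A=\langle g_1\rangle\oplus\langle g_2\rangle\oplus\dots\oplus A_2$. We obtain two rounds of displacements in $\{0,\pm g_i\}$ for each $i$, and one middle round of displacements in $A_2$. Split the middle round into a displacement by $g_1$ followed by a displacement in $-g_1+A_2$.

Each matching is thus realised by transfers in at most three arrays for each $g$, all with root $u$. Together with the first step, we need at most $3R'+R\le k^{3\nu+1}$ arrays of each kind. These transfers change $\mathrm{load}_u$ by exactly $an_u$ and leave the loads of the other orbits unchanged.

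By Lemma 4(b) and (c), the error of $B$ at the end of the stage is at most $2aq\,t!+a/2\le C_0a$. If $a=1$, it is at most $1/2$, and hence zero. This proves (8). After stage $tm$, all errors are zero. □

### A.3 Proofs for Large Equivalence Classes (Theorem 3.5)

*Proof.* Take $K=1$ and $\varepsilon=1/2$. In the initial lift of the empty graph, translation invariance shows that $h_{B,u}(y)$ depends only on $B$. Write it as $\theta(B)N^{|B|-1}$.

Choose the least sufficiently large $m$ with $N\ge n\max(M_{k_0},C/\gamma)$. Place any $n$-vertex graph $H$ on $n$ points of $A^{(k_0)}$, and add no other edges. A map whose weight changes sends a non-root vertex to one of these points. So each rooted count changes by at most $CnN^{|B|-2}$, and (5) holds.

By Lemma 3 and Lemma 1, the corrected lifts all have the same single colour. Differences in $A^{(k_0)}$ are unreserved, so $H$ is an induced subgraph of its lift. The common order is $n'=N|\Gamma|\le n(\log n)^{O_t(1)}$.

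Finally, the ordered $n$-tuples of one lift induce at most $(n')^n$ graphs on $[n]$. There are therefore at least $2^{\binom n2}/(n')^n$ non-isomorphic lifts. □

### A.4 Proofs for Exact Equivalence (Theorem 3.1)

Write $U\approx W$ if the graphons $U,W$ have equal densities on $\mathcal B_t$. For a graphon with $K$ classes and a rooted pattern $(F,r)$, let $\mathrm{den}_x(F,r,\cdot)$ be the density with $r$ fixed at $x$ and every other vertex uniform in its class.

**Lemma 6.** Let $U\approx W$ and $\varepsilon>0$. There is $K$ such that the following holds for every $\beta>0$. There are graphons $U',W'$, each with $K$ classes of equal measure, and numbers $\tau(F)$, such that:

1. $\delta_1(U,U')\le\varepsilon$ and $\delta_1(W,W')\le\varepsilon$;
2. for every rooted pattern $(F,r)$, the mean of $|\mathrm{den}_x(F,r,\cdot)-\tau(F)|$ over the class of $r$ is at most $\beta$, in both $U'$ and $W'$.

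*Proof.* Let $\chi_U(x)$ be the vector of densities at $x$ of all unlabelled rooted graphs in $\mathcal B_t$. It lies in a compact cube $\Omega$. For a graph $F$ with $|F|\le t+1$, let $\mu_F$ be the image in $\Omega^{V(F)}$, under $\chi_U$, of the measure
$$\prod_{uu'\in E(F)}U(x_u,x_{u'})\,dx.$$
Each moment of $\mu_F$ is the density of a graph obtained by attaching rooted members of $\mathcal B_t$ to the vertices of $F$. Such a graph lies in $\mathcal B_t$. Hence $W$ gives the same measure $\mu_F$. In particular, $\chi_U$ and $\chi_W$ have the same law $\pi$. If one vertex is fixed at $x$, the moments of the resulting measure are coordinates of $\chi_U(x)$. That measure is therefore a function of $\chi_U(x)$.

Take refining finite partitions $\mathcal P_s$ that generate the Borel sets of $\Omega$. Draw cells $Z_1,\dots,Z_K\in\mathcal P_s$ independently according to $\pi$. Class $i$ of $U'$ is a copy of $\chi_U^{-1}(Z_i)$, rescaled to measure $1/K$. The kernel is $U$ between different classes and zero within a class. Define $W'$ from the same cells. The density of a pattern $F$ is determined by $\mu_F$ and the cells. It is therefore the same in $U'$ and $W'$, and we call it $\tau(F)$.

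*Edit distance.* Let $U_0$ be a step graphon with steps $I_1,\dots,I_S$. Its pull-back to the new space has expected $L^1$ distance at most $\|U-U_0\|_1+1/K$ from $U'$. The new measure of each step is an average of $K$ independent variables in $[0,1]$, with mean equal to the old measure. Thus
$$\mathbb E\,\delta_1(U,U')\le2\|U-U_0\|_1+1/K+S/\sqrt K.$$
Choose $U_0$ and then $K$ to make this at most $\varepsilon/4$, and do the same for $W$ with a common $K$. This choice does not depend on $s$.

*Rooted densities.* If an edge of $F$ joins equal labels, all its densities vanish. Otherwise take a new, arbitrary step graphon $U_0$ with steps $I_i$. Let $\Phi(x)=\mathrm{den}_x(F,r,U')$, and define $\Phi_0$ with $U_0$ in place of $U$, keeping the same classes. The ends of each edge use independent cells. So the expected mean of $|\Phi-\Phi_0|$ over the class of $r$ is at most $e(F)\|U-U_0\|_1$.

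Since $\Phi$ is a function of $\chi_U$, the same bound holds with $\Phi_0$ replaced by its conditional expectation given $\chi_U$. Now $\Phi_0$ is constant on each step. Its conditional expectation is therefore a combination, with coefficients in $[0,1]$, of the fixed functions $f_i=\Pr(I_i\mid\chi_U)$. The expected mean deviation of this combination from a constant on the class is at most
$$\sum_i\|f_i-\mathbb E(f_i\mid\mathcal P_s)\|_{L^1(\pi)}.$$
This tends to zero as $s\to\infty$, by martingale convergence.

The mean deviation of $\Phi$ from its mean $\tau(F)$ is at most twice its mean deviation from any constant. As $U_0$ was arbitrary, the expected deviation tends to zero. Choose $s$ so that these expectations sum to at most $\beta/4$ over all rooted patterns and both graphons. Markov's inequality now gives suitable cells. □

The next lemma is a standard editing argument (cf. Lovász, 2012, Chapter 8).

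**Lemma 7.** For graphons $U,U'$ and $\beta>0$ there is $\eta>0$ such that, for every graphon $Y$ with $\|Y-U\|_\square\le\eta$, some graphon $V$ satisfies
$$\|V-U'\|_\square\le\beta,\qquad\|V-Y\|_1\le\|U-U'\|_1+\beta.$$

*Proof.* Let $\psi$ equal $U'/U$ where $U'<U$, equal $(1-U')/(1-U)$ where $U'>U$, and equal $1$ elsewhere. Put $V=U'+\psi(Y-U)$. Then $0\le V\le1$, and
$$|V-Y|=|U-U'|+\mathrm{sign}(U-U')(1-\psi)(Y-U).$$
For any fixed bounded function $g$, the norm $\|g(Y-U)\|_\square$ tends to zero with $\eta$, uniformly in $Y$. This follows by approximating $g$ in $L^1$ by step functions, and it gives both bounds. □

**Proof of Theorem 3.1.** Fix $U\approx W$. We first prove the conclusion for all $G,H$ in small cut-distance neighbourhoods of $U,W$.

Put $\varepsilon_0=\varepsilon/20$. Take $K$ from Lemma 6 for $\varepsilon_0$, and use the construction of Appendix A.2 for $t,K,\varepsilon_0$. Let $\beta$ be sufficiently small in terms of $t,K,\gamma,\varepsilon_0$, and obtain $U',W',\tau$. Choose the least sufficiently large $m$ with $N\ge n/\varepsilon_0^2$. We treat $G$; the argument for $H$ is identical.

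*Editing.* Rearrange $U'$ so that $\|U-U'\|_1\le2\varepsilon_0$. If $\delta_\square(G,U)$ is small enough, Lemma 7 applies to a rearrangement $Y$ of $W_G$. It gives $V$ with $\|V-U'\|_\square\le\beta$ and $\|V-Y\|_1\le3\varepsilon_0$.

Give $V$ the classes of $U'$. Replacing edges one at a time, as in the counting lemma, shows that the rooted densities of $V$ are within $C\beta$ of those of $U'$ in $L^1$. Discard the points at which some rooted density differs from $\tau$ by more than $\sqrt\beta$. They have measure at most $C\sqrt\beta$. In the remaining classes, every rooted density at every point is within $C\sqrt\beta$ of $\tau$.

*Sampling.* For each $y\in X$, draw an independent point $\zeta_y$ from the remaining class with its label. Join $y$ and $y'$ independently with probability $V(\zeta_y,\zeta_{y'})$, and call the resulting graph $G_0$.

The values $Y(\zeta_y,\zeta_{y'})$ define an uneven blow-up of $G$. Its expected edit distance from $G$ is at most $C\sqrt\beta+\sqrt{n/N}$. Its expected edit distance from $G_0$ is at most $3\varepsilon_0+C\sqrt\beta$. Hence $\delta_1(G,G_0)\le10\varepsilon_0$ with probability at least $1/2$.

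*Correcting.* For an injective map $\varphi:V(B)\to X$, let $B_\varphi$ be the spanning subgraph formed by the edges sent to unreserved pairs. Let $\mathrm{wt}^+(\varphi)$ be the weight of $\varphi$ in the initial lift of the complete graph. Its weight in the initial lift of $G_0$ is $\mathrm{wt}^+(\varphi)$ if $\varphi$ is a homomorphism from $B_\varphi$ to $G_0$, and zero otherwise. Define
$$\theta(B)=N^{-|B|}\sum_{\varphi\text{ injective}}\mathrm{wt}^+(\varphi)\,\tau(B_\varphi).$$

The summands are translation-invariant. Conditioned on $\zeta_y$, the expectation of $h_{B,u}(y)/N^{|B|-1}$ is therefore within $C\sqrt\beta+C/N\le\gamma/2$ of $\theta(B)$.

Expose the other vertices one at a time, each with the randomness for its edges to earlier vertices. Each changes this ratio by at most $C/N$. By the bounded differences inequality, a further deviation of $\gamma/2$ has probability at most $2\exp(-\gamma^2N/C)$. For large $m$, a union bound gives (5) with probability above $1/2$.

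Choose an outcome with both properties, and let $G^*$ be the corrected lift from Lemma 3. Then $\delta_1(G,G^*)\le11\varepsilon_0\le\varepsilon$. The order of $G^*$ is $KN|\Gamma|\le n(\log n)^{O(1)}$. The numbers $\theta(B)$ are the same for $H$, so $G^*$ and $H^*$ are equivalent and have at most $K$ colours.

*Compactness.* Graphon space is compact in $\delta_\square$, and densities are continuous on it (Lovász, 2012). So finitely many of the open neighbourhoods just constructed cover all pairs $U\approx W$.

For large $K'$, their union contains every pair whose densities agree within $1/K'$ on the members of $\mathcal B_t$ with at most $K'$ vertices. Otherwise, a sequence of exceptions would have a limit point $U\approx W$ outside the union. Enlarging $K'$ beyond the finitely many colour bounds and exponents gives the constant in the theorem. □

### A.5 Proofs for Stable Expressivity (Theorem 3.2, Theorem 3.3, and Proposition 3.4)

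**Proof of Theorem 3.2.** Lemma 2 gives the "if" direction.

For the converse, fix $\alpha>0$ and an invariant $g$ with $\sup|f-g|\le\alpha$. Choose $\varepsilon$ such that $f$ varies by at most $\alpha$ over edit distance $\varepsilon$. If $G,H$ satisfy the hypothesis of Theorem 3.1, then $g(G^*)=g(H^*)$, and so
$$|f(G)-f(H)|\le4\alpha.\tag{9}$$
Thus $f$ is a uniformly continuous function of the density vector in $[0,1]^{\mathcal B_t}$. It extends to the closure of the set of these vectors. By the Stone–Weierstrass theorem, it is a uniform limit of polynomials in the densities. A product of densities is the density of a disjoint union, and $\mathcal B_t$ is closed under disjoint unions. □

**Proof of Theorem 3.3.** The proof of (9) allows $t$ and $d$ to depend on $\alpha$. By the counting lemma, its hypothesis holds whenever $\delta_\square(G,H)$ is small enough. So an approximable stable parameter is testable.

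Conversely, by the Stone–Weierstrass theorem on graphon space, a testable parameter is a uniform limit of polynomials in densities of connected graphs. One iteration with large $t$ and $d$ determines any finite set of these densities. □

**Proof of Proposition 3.4.** Compare $2C_{t+1}$ with $C_{2t+2}$. In both graphs, every $d$-hop neighbourhood is a path on $2d+1$ vertices centred at the root. The graphs are therefore equivalent. Each vertex of the first has two more closed walks of length $t+1$ than each vertex of the second, so their densities differ. □

### A.6 Proofs for Connections to the $k$-WL Hierarchy (Theorem 3.6)

*Proof.* Choose primes $p_i\equiv1\pmod4$ with $p_1>100$ and $p_{i+1}>9p_i$. Put $x_i=1/(2\sqrt{p_i})$. The intervals $J_i=(x_i/2,3x_i/2)$ are disjoint. Let $\psi(x)$ be the distance from $|x|$ to the complement of $\bigcup_{i\text{ even}}J_i$. For an $n$-vertex graph with adjacency eigenvalues $\lambda_1,\dots,\lambda_n$, define
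$$f(G)=\Big(\sum_l\psi(\lambda_l/n)^2\Big)^{1/2}.$$
Since $\psi(x)\le|x|$, we have $0\le f\le1$. The spectrum is determined by the order, the number of edges, and the homomorphism counts of cycles. Hence $f$ is 3-WL-invariant (Dvořák, 2010; Dell et al., 2018).

Let $S,S'$ be self-adjoint Hilbert–Schmidt operators with orthonormal eigenbases $(e_l),(e'_{l'})$ and eigenvalues $(\mu_l),(\mu'_{l'})$. As $\psi$ is 1-Lipschitz,
$$\|\psi(S)-\psi(S')\|_{\mathrm{HS}}^2=\sum_{l,l'}\big(\psi(\mu_l)-\psi(\mu'_{l'})\big)^2\langle e_l,e'_{l'}\rangle^2\le\|S-S'\|_{\mathrm{HS}}^2.$$
Applying this to the kernels $W_G$ and $W_H^\varphi$ gives $|f(G)-f(H)|\le\delta_1(G,H)^{1/2}$.

The Paley graph $P_i$ of order $p_i$ has the eigenvalue $(p_i-1)/2$ and $p_i-1$ eigenvalues $(-1\pm\sqrt{p_i})/2$. After normalisation, the first contributes nothing to $f$, and the others have absolute value in $[0.9x_i,1.1x_i]$. Hence $f(P_i)=0$ for odd $i$, while $f(P_i)\ge0.4x_i\sqrt{p_i-1}>1/6$ for even $i$.

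The graphs $P_i$ converge to the constant graphon $1/2$. For any $\varepsilon>0$, Theorem 3.1 therefore applies to $P_i,P_{i+1}$ once $i$ is large. This gives
$$1/6\le2\sqrt\varepsilon+2\sup|f-g|.$$
Letting $\varepsilon\to0$ completes the proof. □

### A.7 Proofs for Graph Neighbourhood Neural Networks (Theorem 4.1)

*Proof.* Choose $\delta>0$ with $\omega(\delta)\le\varepsilon/4$, and take $K$ from Theorem 3.1 for $t$ and $\delta$. Partition all graphs into finitely many cells by rounding the relevant densities down to multiples of $1/K$. Every function in the family varies by at most $2\omega(\delta)\le\varepsilon/2$ on each cell. The functions that are constant on cells, with values in $\frac\varepsilon2\mathbb Z\cap[0,1]$, form a finite $\varepsilon$-net. □

## B Limitations and Future Work

Our notion of stability is designed for dense graphs, and it does not separate sparse graphs from empty ones. It also includes invariance under blow-ups, which our proofs use. We do not know whether Theorem 3.1 holds, for large graphs of equal order, without adding vertices. Its constant comes from compactness, and we give no explicit bound on it. Finally, for $d<\lfloor(t+1)/2\rfloor$ we prove an upper bound on stable expressivity but not an exact description.
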